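\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Bop}{\mathcal{B}}
\newcommand{\T}{\mathsf{T}}

\title{A Short Proof of Global Convergence for Neural PDE Solvers:\\ Gradient Flow without Localization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the theorem of Zhao and Luo that gradient flow trains a wide two-layer physics-informed neural network (PINN) to zero loss at an exponential rate, for linear PDEs of any order. Earlier arguments confine every neuron to a neighborhood of its initial value. We show that this step can be dropped. The smallest singular value of the Jacobian obeys a one-sided Lipschitz bound on the whole parameter space, and one monotone quantity then gives the rate. Randomness enters only through scalar moments at initialization. The proof needs no admissibility condition on the operator. It also lowers the required width from the fourth to the second power of the inverse spectral gap and removes the explicit dependence on the dimension.
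\end{abstract}

\section{Introduction}\label{sec:intro}

Physics-informed neural networks~\cite{raissi} solve a partial differential equation (PDE) by minimizing its squared residual at collocation points. The loss is non-convex even for a linear equation, so the success of gradient-based training calls for an explanation. Zhao and Luo~\cite[Theorem~1]{ZL} gave one for two-layer $\tanh$ networks with Gaussian inner weights and a class of linear operators of arbitrary order. They showed that, if the network is wide enough, then with high probability the loss decays exponentially along gradient flow.

The known proofs of such results are organized around one obstacle. The Jacobian of the residual contains products of outer weights with powers of inner weights, so it is not globally Lipschitz. One therefore assumes that each neuron stays near its initial value, deduces that the Gram matrix stays positive, deduces that the loss decays, and uses the decay to justify the assumption. We call this loop \emph{localization}.

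We avoid localization through the following observation. The Gram matrix is a sum of positive semidefinite terms, one for each neuron. However far a neuron travels, it can remove from this sum no more than it contributed at the start. A lower bound on the Gram matrix therefore needs no information about where such a neuron has gone. Our contributions are the following.

(i) We prove a deterministic decay estimate that holds at every width and involves only quantities measured at initialization (Propositions~\ref{prop:onesided} and~\ref{prop:flow}). Its proof has no exit time, no induction and no estimate on the motion of individual neurons.

(ii) We deduce \cite[Theorem~1]{ZL} in full, including the positivity of both limiting Gram matrices, under a weaker width condition (Theorem~\ref{thm:main} and Remark~\ref{rem:compare}). Beyond calculus and basic probability, we use only Khintchine's inequality and the density of polynomials.

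(iii) As a by-product, the lemma used for positivity gives a short proof of the boundary coercivity behind their result for nonlinear PDEs, \cite[Theorem~3]{ZL}, without a flat boundary (Theorem~\ref{thm:rf}).

Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow. Section~\ref{sec:setup} fixes the setting and states the deterministic results. Section~\ref{sec:linear} proves the main theorem, Section~\ref{sec:nonlinear} treats the by-product, and Section~\ref{sec:conclusion} concludes. The supporting statements are proved in the appendix.

\section{Related works}\label{sec:related}

\paragraph{Convergence analysis of PINNs using the NTK.}
The neural tangent kernel (NTK) was introduced in~\cite{jacot}. The localization scheme of Du et al.~\cite{du} was carried over to second-order PINNs in~\cite{GGN,xu}, and to higher-order equations with powers of ReLU in~\cite{song}. The proof in~\cite[Appendix~F]{ZL} follows this scheme through six lemmas. It uses a sub-Weibull concentration inequality and refers to~\cite{GGN} for the motion of the neurons. Xu et al.~\cite{xu} point out that the global Jacobian stability used in regression does not apply to PINNs, and they argue neuron by neuron for that reason.

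The closest recent works are by Lyu~\cite{lyu} and Gao~\cite{gao}. Lyu treats gradient descent for general linear constraints, using the one-neuron notation that we also adopt. That proof combines the matrix Chernoff bound, singular-value perturbation and an induction that keeps each neuron in a fixed ball. It requires a compactly supported initialization and a width cubic in the inverse gap. Gao treats Adam for regression and for the Poisson equation. For regression, Gao obtains a width quadratic in the inverse gap by bounding both the total and the neuron-wise motion. Both papers handle discrete algorithms, which we do not. Both rely on localization, which is the step removed here.

\paragraph{Convergence analysis using path length.}
Turning a gradient inequality into a bound on the trajectory goes back to \L{}ojasiewicz and Polyak~\cite{loj,polyak}. Oymak and Soltanolkotabi~\cite{OS1} developed the trade-off between residual and path length for least squares, assuming bounds on the Jacobian in a ball. Proposition~\ref{prop:flow} is a continuous-time variant of their argument, and its threshold is the one familiar from the Newton--Kantorovich theorem. The fact that only a few neurons can move far is also used for ReLU networks~\cite{OS2}. We have not seen the global inequality of Proposition~\ref{prop:onesided} used for PINNs.

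\paragraph{Positivity of the limiting kernel.}
We claim no novelty for positivity. It is proved in~\cite{carvalho} for function values and in~\cite{lyu} for differential constraints, where further references are given. Lemma~\ref{lem:detect} uses the classical device of differentiating a neuron at $w=0$ to produce monomials~\cite{leshno}, which also appears in~\cite{lyu}.

\section{Mathematical setup and supporting results}\label{sec:setup}

\subsection{Problem setting}

Let $\Omega\subset\R^d$, $d>1$, be open and bounded. We consider $\Lop u=f$ in $\Omega$ and $\Bop u=g$ on $\partial\Omega$, where
\[
\Lop u=\sum_{|\xi|\le p}c_\xi(x)\,\partial^\xi u,\qquad
\Bop u=\alpha u+\beta\,\partial_\nu u .
\]
Here $p\ge1$, $(\alpha,\beta)\ne(0,0)$, and $\nu$ is the outward unit normal. Write $\sigma_{w,b}(x)=\tanh(w^\T x+b)$. The network is
\[
u_\theta=\frac1{\sqrt m}\sum_{k=1}^m a_k\,\sigma_{w_k,b_k},\qquad
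\theta=(\theta_1,\dots,\theta_m),\quad \theta_k=(a_k,w_k,b_k)\in\R^{d+2}.
\]
The initial value $\theta^0$ has independent components $a_k\sim\mathrm{Unif}\{-1,1\}$ and $(w_k,b_k)\sim\mathcal N(0,\mathbf I_{d+1})$.

Fix $n_1\ge1$ interior and $n_2\ge1$ boundary collocation points, listed together as $x_1,\dots,x_N$, and a penalty $\lambda\ge0$. To each point we attach a functional $\ell_i$, a target $y_i$ and a weight $\rho_i$:
\[
(\ell_iu,\ y_i,\ \rho_i)=
\begin{cases}
(\Lop u(x_i),\ f(x_i),\ 1/n_1), & x_i\in\Omega,\\
(\Bop u(x_i),\ g(x_i),\ \lambda/n_2), & x_i\in\partial\Omega .
\end{cases}
\]
All parameters are trained by gradient flow on the empirical loss:
\begin{equation}\label{eq:flow}
\J(\theta)=\frac12\sum_{i=1}^N\rho_i(\ell_iu_\theta-y_i)^2,\qquad
\theta'(t)=-\nabla\J(\theta(t)),\qquad \theta(0)=\theta^0 .
\end{equation}

For one neuron $z=(a,w,b)$, define $F(z)\in\R^N$ by $F_i(z)=\sqrt{\rho_i}\,a\,\ell_i\sigma_{w,b}$, and put $\bar y_i=\sqrt{\rho_i}\,y_i$. Then $\J=\frac12|r|^2$, where the residual $r$ and its Gram matrix $K$ are
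\begin{equation}\label{eq:r}
r(\theta)=\frac1{\sqrt m}\sum_{k=1}^mF(\theta_k)-\bar y,\qquad
K(\theta)=Dr(\theta)Dr(\theta)^\T=\frac1m\sum_{k=1}^mDF(\theta_k)DF(\theta_k)^\T .
\end{equation}
Separating inner and outer parameters gives $K^\infty:=\E K(\theta^0)=G^\infty+\widetilde G^\infty$, with
\[
G^\infty=\E\big[D_{w,b}F\,(D_{w,b}F)^\T\big],\qquad
\widetilde G^\infty=\E\big[\partial_aF\,(\partial_aF)^\T\big].
\]
These are the two Gram matrices of~\cite{ZL}. Their smallest eigenvalues $\lambda_0$ and $\tilde\lambda_0$ satisfy
\[
\mu:=\lambda_{\min}(K^\infty)\ \ge\ \Lambda:=\lambda_0+\tilde\lambda_0 .
\]

\paragraph{Notation.}
We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Let $M$ be an upper bound for $\lambda$, $|\alpha|+|\beta|$, all $|x_i|$ and $|y_i|$, and $\sum_\xi|c_\xi(x_i)|$ at all interior points. The letter $C$ denotes constants that depend only on $p$ and $M$. The constants in~\cite[Appendix~F]{ZL} absorb the same quantities.

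\medskip
The following lemma, proved in Appendix~\ref{app:detect}, supplies all the linear independence we need. Fix a closed cube $Q$ whose interior contains $\overline\Omega$.

\begin{lemma}[Neurons detect every functional]\label{lem:detect}
If $T$ is a nonzero continuous linear functional on $C^p(Q)$, then $\psi(w,b)=T\sigma_{w,b}$ is real analytic and nonconstant on $\R^{d+1}$.
\end{lemma}

\subsection{Deterministic convergence results}

The next two propositions hold for any $C^2$ map $F$ in~\eqref{eq:r} and any starting point $\theta^0$. They are proved in Appendix~\ref{app:det}. In the first, the hypothesis is local and the conclusion is global.

\begin{proposition}[One-sided Lipschitz bound]\label{prop:onesided}
Suppose that, for every $k$,
\begin{equation}\label{eq:H}
\|DF(\theta_k^0)\|\le H,\qquad
\|DF(z)-DF(\theta_k^0)\|\le H|z-\theta_k^0|\quad\text{whenever }|z-\theta_k^0|\le1 .
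\end{equation}
Put $s_0=\sqrt{\lambda_{\min}(K(\theta^0))}$ and $L=H/\sqrt m$. Then
\begin{equation}\label{eq:onesided}
|Dr(\theta)^\T v|\ge\big(s_0-L|\theta-\theta^0|\big)\,|v|
\qquad\text{for all }\theta\in\R^{m(d+2)},\ v\in\R^N .
\end{equation}
\end{proposition}

\begin{proposition}[Decay of the loss]\label{prop:flow}
Suppose that \eqref{eq:onesided} holds with $s_0,L\ge0$, and put $\kappa=s_0^2-2L|r(\theta^0)|$. Then the gradient flow of $\J=\frac12|r|^2$ from $\theta^0$ exists for all $t\ge0$, and
\[
\J(\theta(t))\le e^{-2\kappa t}\,\J(\theta^0).
\]
If $\kappa>0$, then $\theta(t)$ converges to a zero of $\J$.
\end{proposition}

\section{Convergence for solving linear PDEs}\label{sec:linear}

It remains to estimate the three numbers that determine $\kappa$. One moment bound controls all of them, as shown in Appendix~\ref{app:init}.

\begin{lemma}[Initialization]\label{lem:init}
Let $\delta\in(0,1)$ and $q=\log(8m/\delta)$. With probability at least $1-\delta$, condition \eqref{eq:H} holds with $H\le Cq^{p/2}$, and
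\[
|r(\theta^0)|\le Cq^{(p+1)/2},\qquad
\|K(\theta^0)-K^\infty\|\le \frac{Cq^{p+1/2}}{\sqrt m}.
\]
Moreover, $\operatorname{tr}K^\infty\le C$.
\end{lemma}

\begin{theorem}[Convergence for linear PDEs]\label{thm:main}
There is a constant $C_0=C_0(p,M)>0$ with the following property.

(a) For every $m\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, the flow \eqref{eq:flow} satisfies
\begin{equation}\label{eq:rate}
\J(\theta(t))\le\exp\bigg(-2\Big(\mu-\frac{C_0\log^{p+1/2}(8m/\delta)}{\sqrt m}\Big)t\bigg)\J(\theta^0),\qquad\forall t\ge0 .
\end{equation}
In particular, if
\begin{equation}\label{eq:width}
(\lambda_0+\tilde\lambda_0)^2\,m\ \ge\ 4C_0^2\log^{2p+1}(8m/\delta),
\end{equation}
then on the same event $\theta(t)$ converges to a zero of $\J$, and
\begin{equation}\label{eq:target}
\J(\theta(t))\le\exp\big(-(\lambda_0+\tilde\lambda_0)t\big)\,\J(\theta^0),\qquad\forall t\ge0 .
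\end{equation}

(b) Suppose that $\lambda>0$, that the points $x_i$ are distinct, and that at each interior point some $c_\xi(x_i)$ is nonzero. Then $\lambda_0>0$ and $\tilde\lambda_0>0$.
\end{theorem}

\begin{proof}
(a) On the event of Lemma~\ref{lem:init}, Propositions~\ref{prop:onesided} and~\ref{prop:flow} apply with
\[
\kappa=\lambda_{\min}(K(\theta^0))-\frac{2H|r(\theta^0)|}{\sqrt m}\ \ge\ \mu-\frac{C_0\,q^{p+1/2}}{\sqrt m}.
\]
This is \eqref{eq:rate}. Under \eqref{eq:width} we have $\kappa\ge\mu-\Lambda/2\ge\Lambda/2>0$, which gives the remaining claims.

(b) Let $0\ne v\in\R^N$ and $T=\sum_iv_i\sqrt{\rho_i}\,\ell_i$. Choose $i$ with $v_i\ne0$, and $\xi$ such that $\partial^\xi$ has a nonzero coefficient $c$ in $\ell_i$. Take a smooth $u$ that equals $(x-x_i)^\xi$ near $x_i$ and vanishes near the other points. Then $Tu=v_i\sqrt{\rho_i}\,c\,\xi!\ne0$, so $\psi(w,b)=T\sigma_{w,b}$ is smooth and nonconstant by Lemma~\ref{lem:detect}. Since $a^2=1$ and the Gaussian law has full support,
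\[
v^\T G^\infty v=\E|\nabla\psi|^2>0,\qquad v^\T\widetilde G^\infty v=\E\psi^2>0 .\qedhere
\]
\end{proof}

\begin{remark}[Recovering the theorem of Zhao and Luo]\label{rem:compare}
For an admissible operator of order $p_0$, \cite[Theorem~1]{ZL} asserts \eqref{eq:target} with probability at least $1-\delta$ when
\begin{equation}\label{eq:ZL}
m=\widetilde\Omega\bigg(\frac{d^{4p_0+3}\log^{4p_0}(N/\delta)}{\Lambda^2\min\{\lambda_0,\tilde\lambda_0\}^2}\bigg).
\end{equation}
To deduce this, take $p=\max\{p_0,1\}$. We have $\log^{2p+1}(8m/\delta)\le C\big(\sqrt m+\log^{2p+1}(1/\delta)\big)$ and $\Lambda\le\operatorname{tr}K^\infty\le C$. Hence \eqref{eq:width} holds as soon as
\[
m\ge C\Lambda^{-4}\log^{2p+1}(2/\delta).
\]
If $p_0\ge1$, this follows from \eqref{eq:ZL} even without its hidden logarithms, because $\min\{\lambda_0,\tilde\lambda_0\}\le\Lambda$, $N\ge2$ and $2p+1\le4p_0$. If $p_0=0$, the factor $\log^3(2/\delta)$ is covered by the factor $\log^3(m/\delta)$ that $\widetilde\Omega$ suppresses in~\cite[Appendix~F]{ZL}.
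\end{remark}

\begin{remark}[On the hypotheses]
Admissibility in~\cite{ZL} requires a single multi-index of top order, which excludes the Laplacian. Theorem~\ref{thm:main} has no such restriction. The conditions in (b) are implicit in~\cite{ZL} and cannot be removed. If one fails, a component of $F$ is zero or repeated, so $\lambda_0=\tilde\lambda_0=0$ and no width satisfies \eqref{eq:ZL}.
\end{remark}

\section{Convergence for solving nonlinear PDEs}\label{sec:nonlinear}

This section is not needed for Theorem~\ref{thm:main}. In the random feature model, $u_a=\sum_{k=1}^ma_k\sigma_{w_k,b_k}$, the Gaussian inner parameters are frozen, and only $a\in\R^m$ is trained. The loss is
\[
\J_{\mathrm{RF}}(a)=\J_\Omega(a)+\lambda\|\Bop u_a-g\|_{L^2(\partial\Omega)}^2,\qquad\lambda>0,\quad g\in L^2(\partial\Omega),
\]
where $\J_\Omega$ is the squared PINN residual or the Deep Ritz energy of a possibly nonlinear equation. We assume that $\partial\Omega$ has a nonempty relatively open piece $\Gamma$ that is a $C^1$ hypersurface of finite area with continuous normal $\nu$. The flat piece assumed in~\cite{ZL} is a special case. Appendix~\ref{app:rf} derives the following from Lemma~\ref{lem:detect}.

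\begin{proposition}[Independence on the boundary]\label{prop:boundary}
Almost surely, $\Bop\sigma_{w_1,b_1},\dots,\Bop\sigma_{w_m,b_m}$ are linearly independent in $L^2(\Gamma)$.
\end{proposition}

The passage from coercivity to convergence is classical~\cite{loj,haraux,MP}, and we quote it. Let $E:\R^m\to\R$ be real analytic and coercive, meaning that $E(a)\to\infty$ as $|a|\to\infty$. Then every gradient flow trajectory of $E$ converges to a critical point. So does every implicit gradient descent sequence $a^{j+1}\in\arg\min_a\{E(a)+|a-a^j|^2/(2\eta)\}$ with $\eta>0$. Let $\epsilon\in(0,\frac12]$ be such that $|E-E(a^*)|^{1-\epsilon}=O(|\nabla E|)$ near the limit $a^*$. The distance to $a^*$ is then $O(t^{-\epsilon/(1-2\epsilon)})$ if $\epsilon<\frac12$, and decays exponentially if $\epsilon=\frac12$, with $t=j\eta$ in the discrete case.

\begin{theorem}[Almost sure convergence for random features]\label{thm:rf}
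Almost surely the following holds. If $\J_\Omega(a)\ge-A(1+|a|)$ for some $A$ and all $a$, then $\J_{\mathrm{RF}}$ is coercive. If $\J_\Omega$ is also real analytic, then gradient flow and implicit gradient descent converge to critical points at the rates above.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:boundary}, $a\mapsto\|\Bop u_a\|_{L^2(\Gamma)}$ is a norm on $\R^m$, so it is at least $c|a|$ for some $c>0$. Therefore
\[
\J_{\mathrm{RF}}(a)\ge\tfrac12\lambda c^2|a|^2-\lambda\|g\|_{L^2(\Gamma)}^2-A(1+|a|),
\]
which proves coercivity. The quoted result gives the rest.
\end{proof}

The lower bound on $\J_\Omega$ is automatic for PINNs. The statement of \cite[Theorem~3]{ZL} does not list a lower bound, analyticity or $\lambda>0$, but its proof relies on all three.

\section{Conclusion}\label{sec:conclusion}

Global convergence of gradient flow for wide two-layer PINNs follows from a triangle inequality over the neurons, a monotone quantity along the flow, and a moment bound at initialization. The guaranteed rate tends to $2\lambda_{\min}(K^\infty)$, the rate of the limiting linear dynamics, as the width grows. As in~\cite[Theorem~1]{ZL}, the conclusion concerns the empirical loss and not the distance to the solution of the PDE. Proposition~\ref{prop:onesided} does not involve the dynamics, so it may also shorten the analysis of discrete and stochastic algorithms.

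\appendix

\section{Proof of Lemma~\ref{lem:detect}}\label{app:detect}

\begin{proof}
The function $\tanh$ is holomorphic in a strip around $\R$, and $Q$ is bounded. So $(w,b)\mapsto\sigma_{w,b}$ is real analytic with values in $C^p(Q)$. Hence $\psi$ is analytic, and we may differentiate under $T$. If $\psi$ were constant, then for every multi-index $\gamma$ and every $b$,
\[
0=\partial_b\partial_w^\gamma\psi(0,b)=\tanh^{(|\gamma|+1)}(b)\;T(x^\gamma).
\]
No derivative of $\tanh$ vanishes identically, so $T$ would vanish on all polynomials. These are dense in $C^p(Q)$, which contradicts $T\ne0$.
\end{proof}

\section{Proof of Propositions~\ref{prop:onesided} and~\ref{prop:flow}}\label{app:det}

\begin{proof}[Proof of Proposition~\ref{prop:onesided}]
Let $|v|=1$. For every $k$ and every $\theta_k\in\R^{d+2}$,
\[
|DF(\theta_k^0)^\T v|\le|DF(\theta_k)^\T v|+H|\theta_k-\theta_k^0| .
\]
Indeed, if $|\theta_k-\theta_k^0|\le1$, this follows from the second condition in \eqref{eq:H}. Otherwise the left side is at most $H$ and the last term is at least $H$. Taking Euclidean norms over $k$ and dividing by $\sqrt m$ gives
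\[
s_0\le|Dr(\theta^0)^\T v|\le|Dr(\theta)^\T v|+L|\theta-\theta^0| .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flow}]
Along the flow, $\J'=-|\theta'|^2$. So $\J$ is nonincreasing, and $|\theta(t)-\theta^0|^2\le t\,\J(\theta^0)$ by Cauchy--Schwarz, which excludes blow-up. The remaining claims are trivial if $\kappa\le0$ or $r(\theta^0)=0$, so assume neither holds. Zeros of $r$ are equilibria, and by uniqueness the flow does not reach one in finite time. Thus
\[
R(t)=|r(\theta(t))|>0
\qquad\text{and}\qquad
s(t)=s_0-L\int_0^t|\theta'|
\]
are $C^1$. Since $|\theta(t)-\theta^0|\le\int_0^t|\theta'|$, inequality \eqref{eq:onesided} with $v=r$ gives
\begin{equation}\label{eq:speed}
|\theta'|=|Dr^\T r|\ge sR,\qquad\text{hence}\qquad R'=-\frac{|\theta'|^2}{R}\le-s|\theta'| .
\end{equation}
It follows that
\[
(s^2-2LR)'=-2L\big(s|\theta'|+R'\big)\ge0 .
\]
The initial value of $s^2-2LR$ is $\kappa$, so $s^2\ge\kappa>0$ at all times. As $s$ is continuous and $s(0)\ge0$, we get $s\ge\sqrt\kappa$.

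The first inequality in \eqref{eq:speed} now gives $\J'\le-\kappa R^2=-2\kappa\J$, which is the decay estimate. The second gives $\sqrt\kappa\int_0^\infty|\theta'|\le R(0)$. So $\theta(t)$ converges, and $\J$ vanishes at the limit.
\end{proof}

\section{Proof of Lemma~\ref{lem:init}}\label{app:init}

Write $\|X\|_\tau=(\E|X|^\tau)^{1/\tau}$ for $\tau\ge2$. A standard Gaussian variable has $\|X\|_\tau\le\sqrt\tau$. For real random variables $Y_i$, and for i.i.d.\ real random variables $X_k$,
\begin{equation}\label{eq:moments}
\Big\|\Big(\sum_iY_i^2\Big)^{1/2}\Big\|_\tau\le\Big(\sum_i\|Y_i\|_\tau^2\Big)^{1/2},\qquad
\Big\|\frac1{\sqrt m}\sum_{k=1}^m(X_k-\E X_k)\Big\|_\tau\le2\sqrt\tau\,\|X_1\|_\tau .
\end{equation}
The first is the triangle inequality in $L^{\tau/2}$. The second is the Marcinkiewicz--Zygmund inequality, which is obtained as follows. By Jensen's inequality, replace $\E X_k$ with an independent copy $X_k'$. Multiply the symmetric variables $X_k-X_k'$ by independent uniform signs $\varepsilon_k$. Apply conditionally Khintchine's inequality $\|\sum_k\varepsilon_kt_k\|_\tau\le\sqrt\tau\,(\sum_kt_k^2)^{1/2}$ (see~\cite{haagerup}), and finish with the first inequality.

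\begin{proof}
Define
\[
h_i(z)=\sup_{|z'-z|\le1}\max\big\{|F_i(z')|,\ |\nabla F_i(z')|,\ \|\nabla^2F_i(z')\|\big\},\qquad
h=\Big(\sum_{i=1}^Nh_i^2\Big)^{1/2}.
\]
By the mean value inequality for each row of $DF$, condition \eqref{eq:H} holds with $H=\max_kh(\theta_k^0)$.

Each $F_i$ is a linear combination of products
\[
a\,(e_1^\T w)\cdots(e_j^\T w)\,\tanh^{(j)}(w^\T x_i+b),\qquad 0\le j\le p,
\]
with coefficients whose absolute values sum to at most $M\sqrt{\rho_i}$. Here each $e_l$ is a coordinate vector or the unit normal. Every factor has gradient and Hessian of norm at most $C$. On the unit ball around a point $(a,w,b)$ with $|a|=1$, the factors are bounded by $2$, by $1+|e_l^\T w|$ and by $C$, respectively. So the product, its gradient and its Hessian are bounded on that ball by $C\prod_{l\le j}(1+|e_l^\T w|)$. At initialization each $e_l^\T w$ is a standard Gaussian, and H\"older's inequality yields
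\begin{equation}\label{eq:envelope}
\|h_i(\theta_1^0)\|_\tau\le C\sqrt{\rho_i}\;\tau^{p/2}\qquad\text{for all }\tau\ge2 .
\end{equation}
Since $\sum_i\rho_i=1+\lambda\le C$, taking $\tau=2$ gives $\operatorname{tr}K^\infty=\sum_i\E|\nabla F_i|^2\le C$.

We have $|\bar y|\le C$, and $\E F(\theta_k^0)=0$ because the sign $a_k$ is symmetric and independent of $(w_k,b_k)$. The entry $K_{ij}(\theta^0)$ is the average of the i.i.d.\ variables $\nabla F_i(\theta_k^0)^\T\nabla F_j(\theta_k^0)$, each bounded in absolute value by $h_ih_j$. Apply \eqref{eq:moments} entrywise with $\tau=q>2$. Together with $\|h_ih_j\|_q\le\|h_i\|_{2q}\|h_j\|_{2q}$ and \eqref{eq:envelope}, this gives
\begin{align*}
\|h(\theta_k^0)\|_q&\le\Big(\sum_i\|h_i\|_q^2\Big)^{1/2}\le Cq^{p/2},\qquad 1\le k\le m,\\
\big\|\,|r(\theta^0)|\,\big\|_q&\le|\bar y|+2\sqrt q\,\Big(\sum_i\|h_i\|_q^2\Big)^{1/2}\le Cq^{(p+1)/2},\\
\big\|\,\|K(\theta^0)-K^\infty\|_F\big\|_q&\le2\sqrt{\frac qm}\;\sum_i\|h_i\|_{2q}^2\le\frac{Cq^{p+1/2}}{\sqrt m}.
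\end{align*}
By Markov's inequality, each of these $m+2$ random variables exceeds $e$ times its bound with probability at most $e^{-q}=\delta/(8m)$. A union bound completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:boundary}}\label{app:rf}

\begin{proof}
For any $x\in\Gamma$ there is a smooth $u$, supported in an arbitrarily small ball around $x$, with $\Bop u(x)\ne0$. The function $\Bop u$ is continuous on $\Gamma$, so it is nonzero in $L^2(\Gamma)$. As $d>1$, we can choose arbitrarily many disjoint such balls. Hence the bounded operator $\Bop:C^1(Q)\to L^2(\Gamma)$ has infinite-dimensional range.

Fix the first $k-1$ neurons, and let $V\subset L^2(\Gamma)$ be the span of their images under $\Bop$. The range of $\Bop$ is not contained in $V$, so there is $\varphi\perp V$ for which $Tu=\langle\varphi,\Bop u\rangle_{L^2(\Gamma)}$ is a nonzero functional. By Lemma~\ref{lem:detect} with $p=1$, the function $(w,b)\mapsto T\sigma_{w,b}$ is analytic and not identically zero, so its zero set has Lebesgue measure zero. Thus almost surely $T\sigma_{w_k,b_k}\ne0$, and therefore $\Bop\sigma_{w_k,b_k}\notin V$. Applying this for $k=1,\dots,m$ proves the claim.
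\end{proof}

\end{document}
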